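\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\mathcal{D}_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\Pt}{\tilde P}
\newcommand{\Ls}{L_{\mathrm{sensi}}}

\begin{document}
\begin{frontmatter}

\title{How far from optimal is proportional covariation?\\ Sharp dimension-free bounds for multi-way sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When some probabilities of a graphical model are changed in a sensitivity analysis, the remaining ones are almost always rescaled proportionally. This keeps the model as close as possible to the original for special choices of the varied parameters, but not in general. We determine how much can be lost for arbitrary choices, with bounds independent of the size of the model and of the number of varied parameters. If some covariation moves a Bayesian network or staged tree by $\delta$ in total variation, then proportional covariation moves it by at most $\frac{\delta}{2}(3+\ln\frac1{2\delta})$ for $\delta\le\frac12$, and by at most $2\delta-\delta^2$ otherwise. This curve is exact at every $\delta$. In all monomial models, multilinear or not, the loss in squared Hellinger distance is at most the sharp factor two. We also find the worst loss in I-divergence up to an additive constant in the factor. Finally, we characterize all $\phi$-divergences for which proportional covariation is optimal up to a universal constant in Bayesian networks. The proofs rest on a Pythagorean identity valid for every analysis and on a correspondence between covariations and zigzag martingales.
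\end{abstract}

\begin{keyword}
Bayesian networks \sep Covariation \sep $\phi$-divergences \sep Martingale transforms \sep Monomial models \sep Sensitivity analysis
\end{keyword}
\end{frontmatter}

\section{Introduction}

The probabilities of a Bayesian network (BN) are elicited or estimated with error, and sensitivity analysis asks how much this error matters. The analyst assigns new values to some of them and measures the change in the joint distribution. The other entries of each affected conditional distribution must be \emph{covaried} so that they still add up to one. The standard rule rescales them by a common factor \cite{Laskey,Renooij}. This \emph{proportional} scheme also underlies recent methods that vary many parameters together \cite{BL,SK}.

The usual argument for the scheme is that it introduces no avoidable change. When one parameter is varied, it minimizes the Chan--Darwiche (CD) distance from the original distribution \cite{CD}. Leonelli, G\"orgen and Smith \cite{LGS} proved that it minimizes this distance and every $\phi$-divergence when the variation is confined to one conditional probability table. Leonelli \cite{Leonelli} treated certain variations in non-multilinear models.

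General multi-way variations were taken up by Leonelli and Riccomagno \cite{LR} in the class of monomial models (MMs). They gave an algebraic condition for the Pythagorean identity of the I-divergence, and showed that the proportional scheme can fail to be optimal with only two varied parameters. They left other divergences open. These works concern exact optimality. They do not say whether, when it fails, a large observed sensitivity belongs to the model or is produced by the covariation rule.

We answer this question for every choice of varied parameters. Let $P$ be the original distribution, $\Pt$ its proportional covariation, and $Q$ any other covariation with the same prescribed values.
\begin{itemize}
\item In BNs and staged trees, dynamic ones included, we find the exact worst case of the total variation distance $\TV(\Pt,P)$ as a function of $\delta=\TV(Q,P)$. It has order $\delta\ln(1/\delta)$ (Theorem~\ref{th:tv}). Over all MMs the order is $\sqrt\delta$ (Theorem~\ref{th:mm}).
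\item In every MM, the power divergence of order $\alpha\in(0,1)$ is within the sharp factor $1/(1-\alpha)$ of its minimum. For the I-divergence the worst factor lies between $\Lambda$ and $\Lambda+2$, where $\Lambda=\ln\max\Pt/P$ (Theorem~\ref{th:power}).
\item We give necessary and sufficient conditions on a convex function $\phi$ for $\D_\phi(\Pt\|P)\le C\,\D_\phi(Q\|P)$ to hold with one constant in all BNs (Theorem~\ref{th:class}).
\end{itemize}
To our knowledge, no guarantee independent of the number of varied parameters was previously available for arbitrary multi-way analyses.

Our tools come from two other fields. The identity in Theorem~\ref{th:pyth} is an analogue of the rectangle property of communication protocols. Given that identity, the case $\alpha=1/2$ of Theorem~\ref{th:power} follows the Hellinger lemma of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{BJKS}. Zigzag martingales and the method of separately convex functions are due to Burkholder \cite{B79,B84}, and the device of integrating simple special functions is developed in \cite{Osekowski}. Bounds with a logarithmic shape similar to ours appear, for other martingale problems, in \cite{BO}.

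Sections~\ref{sec:models} and~\ref{sec:sens} introduce the models and the analyses. Section~\ref{sec:geo} describes the geometry of proportional covariation, and Section~\ref{sec:main} contains the main results. A discussion follows, and the longer proofs are in the appendix.

\section{Monomial models and staged trees}\label{sec:models}

Let $S=\{S_1,\dots,S_n\}$ be a partition of $[k]=\{1,\dots,k\}$ into \emph{blocks}. For $B\subseteq[k]$ write $|\theta_B|=\sum_{j\in B}\theta_j$. Let $\Theta$ be the set of $\theta\in\mathbb R_{>0}^k$ with $|\theta_{S_i}|=1$ for all $i$.

\begin{definition}[\cite{LR}]
A \emph{monomial model} on a finite set $\mathbb Y$ is given by exponent vectors $A_y\in\mathbb Z_{\ge0}^k$, $y\in\mathbb Y$, such that $\sum_y\theta^{A_y}=1$ on $\Theta$. Its distributions are $P_\theta(y)=\theta^{A_y}$ for $\theta\in\Theta$.
\end{definition}

We assume neither multilinearity nor regularity, and different atoms may have the same exponent vector.

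A \emph{staged tree} \cite{SA} is a finite rooted tree in which the edges leaving each inner vertex are labelled bijectively by the elements of some block. The atoms are the root-to-leaf paths, and the probability of a path is the product of the parameters along it. Every staged tree is therefore an MM. We allow a block to occur several times on a path.

\begin{example}
Revealing the variables of a BN in topological order gives a staged tree, with one block for each variable and parent configuration. The same holds for context-specific BNs and for dynamic BNs over a finite horizon, where blocks are shared between time slices.
\end{example}

\section{Sensitivity analysis}\label{sec:sens}

\subsection{Covariation}

Fix $P=P_\theta$ and a set $V\subset[k]$ such that $V_i=V\cap S_i$ differs from $S_i$ for every $i$. The parameters in $V$ receive positive new values $\tilde\theta_V$ with $|\tilde\theta_{V_i}|<1$. As in \cite{LR}, $\Ls$ is the set of distributions $P_{\bar\theta}$, $\bar\theta\in\Theta$, with $\bar\theta_V=\tilde\theta_V$ and with $\bar\theta_{S_i}=\theta_{S_i}$ whenever $V_i=\emptyset$.

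\begin{definition}
The \emph{proportional covariation} of $P$ is $\Pt=P_{\tilde\theta}\in\Ls$, where
\[
\tilde\theta_j=\frac{1-|\tilde\theta_{V_i}|}{1-|\theta_{V_i}|}\,\theta_j\qquad(j\in S_i\setminus V).
\]
For any $Q\in\Ls$ we call $(P,\Pt,Q)$ a \emph{covariation triple}.
\end{definition}

Throughout, $\E$ and $\Et$ denote expectation under $P$ and $\Pt$, and
\[
u=\Pt/P,\qquad v=Q/\Pt,\qquad\text{so that}\quad uv=Q/P .
\]

\subsection{Measures of dissimilarity}

For a convex function $\phi$ on $(0,\infty)$ with $\phi(1)=0$, the $\phi$-divergence is $\D_\phi(Q\|P)=\E\,\phi(Q/P)$. Subtracting a supporting line at $1$ does not change it, so we take $\phi\ge0$. The I-divergence $\D$ has generator $\phi_1(x)=x\ln x-x+1$. For $0<\alpha<1$ the power divergence is
\[
\D_\alpha(Q\|P)=\frac{1-\E(Q/P)^\alpha}{\alpha(1-\alpha)},
\]
and $\D_{1/2}$ is a multiple of the squared Hellinger distance. The total variation distance
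\[
\TV(Q,P)=\max_{E\subseteq\mathbb Y}|Q(E)-P(E)|=1-\E\min(1,Q/P)
\]
is the largest change in the probability of an output event.

Exact optimality is easily lost.

\begin{example}
In a ternary chain $Y_1\to Y_2\to Y_3$, vary $P(Y_1=1)$ and $P(Y_3=1\mid Y_2=1)$. On $\Ls$,
\[
\D(Q\|P)=\D(Q_{Y_1}\|P_{Y_1})+Q(Y_2=1)\,\D(Q_{Y_3|Y_2=1}\|P_{Y_3|Y_2=1}).
\]
The first term is stationary at $\Pt$. The second is not, unless $P(Y_2=1\mid Y_1=2)=P(Y_2=1\mid Y_1=3)$. Hence $\Pt$ is generically not optimal. This analysis is \emph{complete} in the terminology of \cite{LR}, so the optimality statement made there for complete analyses needs a further hypothesis. We do not use that statement.
\end{example}

\section{The geometry of proportional covariation}\label{sec:geo}

\subsection{A Pythagorean identity for every analysis}

The Pythagorean identity of the I-divergence holds only for some sets $V$. The corresponding identity for the Fisher metric at $\Pt$ always holds, and it characterizes the scheme.

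\begin{theorem}\label{th:pyth}
For every covariation triple in an MM, $R=PQ/\Pt$ is a distribution of the model. Consequently
\begin{equation}\label{eq:mom}
\E u=\E v=\E uv=1
\end{equation}
and
\begin{equation}\label{eq:pyth}
\sum_y\frac{(Q-P)^2}{\Pt}=\sum_y\frac{(Q-\Pt)^2}{\Pt}+\sum_y\frac{(\Pt-P)^2}{\Pt}.
\end{equation}
No other element of $\Ls$ satisfies \eqref{eq:pyth} in place of $\Pt$ for all $Q\in\Ls$.
\end{theorem}

\begin{proof}
Let $Q=P_{\bar\theta}$ and $\theta'_j=\theta_j\bar\theta_j/\tilde\theta_j$. Then $\theta'_j=\theta_j$ on $V$, while $\theta'_j=\bar\theta_j(1-|\theta_{V_i}|)/(1-|\tilde\theta_{V_i}|)$ on $S_i\setminus V$. Hence $\theta'\in\Theta$ and $R=P_{\theta'}$. This gives $\E v=1$, and the rest of \eqref{eq:mom} is immediate.

For a positive distribution $P^*$ we have $\sum(Q-P^*)(P-P^*)/P^*=\sum PQ/P^*-1$. So \eqref{eq:pyth} holds at $P^*$ exactly when $\sum PQ/P^*=1$, and in particular it holds at $\Pt$. If it holds at $P^*\in\Ls$ for all $Q$, then both $\Pt/P^*$ and $P^*/\Pt$ have mean one under $P$. Since $x+1/x>2$ for positive $x\ne1$, this forces $P^*=\Pt$.
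\end{proof}

Jensen's inequality now gives $\D(P\|Q)-\D(P\|\Pt)=-\E\ln v\ge0$. Thus $\Pt$ always minimizes the reverse I-divergence.

\subsection{Zigzag martingales}

\begin{definition}
A \emph{zigzag martingale} is a martingale $(u_j,v_j)_{j=0}^N$ on a finite probability space, with values in $(0,\infty)^2$ and starting at $(1,1)$, in which only one coordinate moves at each step. The coordinate that moves is determined by the past.
\end{definition}

The product $u_jv_j$ is then a martingale. If $H$ is convex in each variable separately, Jensen's inequality at each step gives $\E H(u_N,v_N)\ge H(1,1)$. When we specify a move by its two possible destinations, their probabilities are those forced by the martingale property.

\begin{theorem}\label{th:zig}
\textup{(i)} For every covariation triple in a staged tree, $(u,v)$ is the terminal value of a zigzag martingale under $P$.

\textup{(ii)} For every zigzag martingale there is a sequence of covariation triples in a BN with ternary variables along which $\E G(u,v)\to\E G(u_N,v_N)$ for all continuous $G$ on $(0,\infty)^2$.

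\textup{(iii)} Both statements remain true for the pair $(P/\Pt,Q/\Pt)$ under $\Pt$.
\end{theorem}

\begin{proof}
(i) At a vertex with block $S_i$, reveal the next edge in two steps. The first reveals its label if this lies in $V_i$, and otherwise reveals only that it lies in $S_i\setminus V$. The second reveals the label. In first steps $R$ has the same transition probabilities as $P$. In second steps $\Pt$ has the same transition probabilities as $P$. Let $u_j$ and $v_j$ be the likelihood ratios of $\Pt$ and $R$ to $P$ for the history up to step $j$, padding short paths with idle steps. They are $P$-martingales, only $u_j$ moves in first steps, and only $v_j$ moves in second steps. They end at $(u,v)$.

(ii) By revealing each outcome through yes/no questions, we may assume that every non-idle step has two outcomes. Say these have probabilities $p,1-p$ and multiply the moving coordinate by $c,c'$, so that $pc+(1-p)c'=1$. Take a complete BN with one ternary variable per step. Each parent configuration will either code a history of the martingale or be \emph{void}.

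For a move of $u_j$, give $P$ the conditional distribution $(p,\frac{1-p}2,\frac{1-p}2)$. Vary its first entry to $pc$, and let $Q$ covary proportionally. Level $1$ codes the first outcome, and levels $2$ and $3$ both code the second.

For a move of $v_j$, give $P$ and $Q$ the conditional distributions
\[
\bigl(2\varepsilon,\,(1-2\varepsilon)p,\,(1-2\varepsilon)(1-p)\bigr)\quad\text{and}\quad\bigl(\varepsilon,\,(1-\varepsilon)pc,\,(1-\varepsilon)(1-p)c'\bigr),
\]
the first entry being the varied one. Levels $2$ and $3$ code the two outcomes, and level $1$ makes the history void. At idle steps and after void histories, use uniform distributions and vary nothing.

As $\varepsilon\to0$, void histories have vanishing probability and $(u,v)$ stays in a compact subset of $(0,\infty)^2$. On the other histories $(u,v)\to(u_N,v_N)$.

(iii) Reweight the underlying measure of a zigzag martingale by $u_N$. This multiplies the transition probabilities by $u_j/u_{j-1}$, so $(1/u_j,v_j)$ becomes a zigzag martingale. The operation is an involution, and $\Et G(1/u,v)=\E[uG(1/u,v)]$.
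\end{proof}

An inequality between continuous functionals of this form therefore holds for all analyses of BNs exactly when it holds for all zigzag martingales.

\section{The near-optimality of proportional covariation}\label{sec:main}

\subsection{Total variation}

Define the continuous increasing function $\psi$ on $[0,1]$ by $\psi(0)=0$ and
\[
\psi(\delta)=\begin{cases}\dfrac\delta2\Bigl(3+\ln\dfrac1{2\delta}\Bigr),&0<\delta\le\frac12,\\[2mm]2\delta-\delta^2,&\frac12\le\delta\le1.\end{cases}
\]

\begin{theorem}\label{th:tv}
For every sensitivity analysis of a staged tree,
\[
\TV(\Pt,P)\le\psi\Bigl(\inf_{Q\in\Ls}\TV(Q,P)\Bigr).
\]
For every $\delta\in(0,1)$, the supremum of $\TV(\Pt,P)$ over covariation triples with $\TV(Q,P)\le\delta$ equals $\psi(\delta)$, already in BNs with ternary variables.
\end{theorem}

\begin{example}
Suppose that some covariation, however it was found, keeps the probability of every event within $0.01$ of its original value. Then proportional covariation keeps all of them within $\psi(0.01)<0.035$. This is so for any graph, any number of varied parameters and, in a dynamic BN, any horizon.
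\end{example}

To prove the upper bound, fix a triple and put
\[
\delta=\TV(Q,P),\quad \xi=\frac P{\Pt}-1,\quad\eta=\frac Q{\Pt}-1,\quad z=\min(\xi,\eta),\quad d=|\xi-\eta|.
\]
Then $z>-1$, $\xi\eta=z^2+zd$, $\Et d=2\delta$ and $\Et|\xi|=2\TV(\Pt,P)$. By Theorem~\ref{th:pyth}, $\Et\xi=\Et\eta=\Et\xi\eta=0$.

\begin{lemma}\label{lem}
In every MM, $\TV(\Pt,P)\le\frac12(\delta+\Et|z|)$ and $\Et z^2\le2\delta$. If $\delta\ge\frac12$, then $\TV(\Pt,P)\le2\delta-\delta^2$.
\end{lemma}

\begin{proof}
Both for $\xi=z$ and for $\xi=z+d$ we have $2|\xi|+\eta-\xi\le2|z|+d$. Taking expectations gives the first claim. Next, $\Et z^2=-\Et zd\le\Et d=2\delta$.

For the last claim let $w=1-\delta\le\frac12$. Then $2w\min(1,uv)\le\min(1,u)+w^2v$. This is clear for $u\ge1$, and for $u<1$ it follows from $\min(1,uv)\le\sqrt{uv}$. By \eqref{eq:mom}, $2w^2\le1-\TV(\Pt,P)+w^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:tv}]
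Since $\psi$ is continuous, it suffices to prove $\TV(\Pt,P)\le\psi(\delta)$ for each triple. Lemma~\ref{lem} covers $\delta=0$ and $\delta\ge\frac12$, so let $t=2\delta\in(0,1)$. Put $m=\max(|\xi|,|\eta|)$ and note that $d=m-\xi\eta/m$ when $m>0$. For $s>0$ define
\[
H_s(\xi,\eta)=\begin{cases}-\xi\eta/s,&m\le s,\\ d-s,&m\ge s.\end{cases}
\]
For fixed $|\eta|\ge s$ this is the convex function $\xi\mapsto|\xi-\eta|-s$. For fixed $|\eta|<s$ it is the same function with its graph over $[-s,s]$ replaced by the chord, which is again convex. By symmetry $H_s$ is separately convex, and $H_s(0,0)=0$. Theorem~\ref{th:zig}(iii) gives $\Et H_s(\xi,\eta)\ge0$. Hence the function
\[
B=t+\Bigl(1+\ln\frac1t\Bigr)d+\xi\eta-\int_t^1H_s(\xi,\eta)\,\frac{ds}s
\]
satisfies $\Et B\le t\,(2+\ln\frac1t)$. Evaluating the integral gives
\[
B=\begin{cases}
t+z^2/t+d\,(1+z/t)+d\ln(1/t),&m\le t,\\
2m+d\ln(1/m),&t\le m\le1,\\
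1+z^2+d\,(1+z),&m\ge1.
\end{cases}
\]
Since $|z|\le m$ and $z>-1$, we have $B\ge2|z|$ in all three cases. Therefore $\Et|z|\le\delta\,(2+\ln\frac1{2\delta})$, and Lemma~\ref{lem} gives $\TV(\Pt,P)\le\psi(\delta)$.
\end{proof}

Sharpness is proved in \ref{app:tv}. The argument above uses the tree structure, and the next result shows that it has to.

\begin{theorem}\label{th:mm}
Let $0<\delta\le\frac12$ and $h=\sqrt{\delta/2}$. Over covariation triples in all MMs with $\TV(Q,P)\le\delta$,
\[
h+h^2-h^3-h^4\le\sup\TV(\Pt,P)\le h+h^2.
\]
\end{theorem}

The upper bound follows from Lemma~\ref{lem} and $\Et|z|\le\sqrt{2\delta}$. The lower bound is proved in \ref{app:mm}.

\subsection{Power divergences and the I-divergence}

\begin{theorem}\label{th:power}
Every covariation triple in an MM satisfies, for $0<\alpha<1$ and $\Lambda=\ln\max_y\Pt(y)/P(y)$,
\[
\D_\alpha(\Pt\|P)\le\frac1{1-\alpha}\,\D_\alpha(Q\|P),\qquad\D(\Pt\|P)\le(2+\Lambda)\,\D(Q\|P).
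\]
The first constant is best possible. For every $\Lambda_0>0$ there are triples along which both $\Lambda$ and $\D(\Pt\|P)/\D(Q\|P)$ tend to $\Lambda_0$. Two varied parameters in a BN with two variables suffice for both statements.
\end{theorem}

The proof is in \ref{app:power}. Since $\min\Pt/P\le1$, the number $\Lambda$ is at most the CD distance $\ln\max\Pt/P-\ln\min\Pt/P$. A quantity that sensitivity analyses already report thus certifies how close $\Pt$ is to optimal in I-divergence.

\subsection{All $\phi$-divergences}

\begin{definition}
Proportional covariation is \emph{uniformly near-optimal} for $\phi$ on a class of MMs if there is $C<\infty$ such that $\D_\phi(\Pt\|P)\le C\,\D_\phi(Q\|P)$ for all covariation triples in all models of the class.
\end{definition}

\begin{theorem}\label{th:class}
Let $\phi:(0,\infty)\to[0,\infty)$ be convex, with $\phi(1)=0$ and $\phi\not\equiv0$. The following are equivalent.
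\begin{enumerate}
\item Proportional covariation is uniformly near-optimal for $\phi$ on BNs with ternary variables.
\item It is uniformly near-optimal for $\phi$ on all staged trees.
\item $\phi(x)>0$ for $x\ne1$, and there is $K<\infty$ such that
\begin{align}
\phi(a)&\le K\bigl(1+a+b+\phi(ab)\bigr)&&\text{for all }a,b>0,\tag{a}\label{ca}\\
\phi(x^2)+\phi(x^{-2})&\le K\phi(x)&&\text{for }\tfrac12\le x\le2,\tag{b}\label{cb}\\
\sum_{l\ge0}2^l\phi(1+2^{-l}t)&\le K\phi(1+t)&&\text{for }0<t\le\tfrac14.\tag{c}\label{cc}
\end{align}
\end{enumerate}
If $\phi(x)/(x-1)^2$ has a positive finite limit at $1$, these statements are equivalent to \eqref{ca} alone, and also to uniform near-optimality on all MMs.
\end{theorem}

The proof is in \ref{app:class}. Conditions \eqref{cb} and \eqref{cc} are local versions of the growth conditions that govern unconditionality of the Haar system in Orlicz spaces \cite[Section 2.c]{LT}. Condition \eqref{ca} reflects the multiplicative structure of likelihood ratios.

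\begin{example}
Condition \eqref{ca} holds whenever $\phi(x)=O(1+x)$ on $(0,\infty)$. So the Jensen--Shannon divergence and the triangular discrimination have universal constants on all MMs. Taking $b$ small and fixed and letting $a\to\infty$ shows that \eqref{ca} fails for the I-divergence, the Jeffreys divergence and Pearson's $\chi^2$. Taking $a=b^{-2}$ and letting $b\to\infty$ shows that it fails for Neyman's $\chi^2$. Total variation, with $\phi(x)=|x-1|/2$, satisfies \eqref{ca} and \eqref{cb} but not \eqref{cc}, in agreement with the logarithm in Theorem~\ref{th:tv}.
\end{example}

\section{Discussion}

Proportional covariation is often not optimal in multi-way analyses, but its loss does not grow without bound as more parameters are varied. It is at most a factor two in squared Hellinger distance and, in BNs, its worst case in total variation is exactly $\psi$. Our upper bounds use only $\bar\theta_V=\tilde\theta_V$. They therefore hold even against competitors that alter blocks in which nothing was varied.

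Some questions remain. For general MMs and $\delta<\frac12$, Theorem~\ref{th:mm} determines the worst case only up to $O(\delta^{3/2})$. Its extremal models are not multilinear, and we do not know the order for multilinear MMs that are not staged trees. The CD distance is not a $\phi$-divergence, and its minimization is not covered by Theorem~\ref{th:class}.

\appendix
\section{Proofs}

\subsection{Sharpness in Theorem~\ref{th:tv}}\label{app:tv}

By Theorem~\ref{th:zig} and the continuity of $\psi$, it suffices to find zigzag martingales whose two distances approach $\delta$ and $\psi(\delta)$.

\emph{The ladder.} Given $0<s_0<\dots<s_n<1$, we define the process $(\xi,\eta)$ under $\Pt$. It starts at $(0,0)$. First $\xi$ moves to $\pm s_0$, and then $\eta$ moves to $\pm s_0$. From then on the process stops whenever $\xi=\eta$. From $(s_j,-s_j)$ with $j<n$, the coordinate $\xi$ moves to $-s_j$ or $s_{j+1}$. In the latter case $\eta$ then moves to $\pm s_{j+1}$. From $(-s_j,s_j)$ all signs are reversed.

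The probability of passing from $(s_j,-s_j)$ to $(s_{j+1},-s_{j+1})$ is
\[
\frac{2s_j}{s_j+s_{j+1}}\cdot\frac{s_j+s_{j+1}}{2s_{j+1}}=\frac{s_j}{s_{j+1}}.
\]
So each of the points $\pm(s_j,-s_j)$ is reached with probability $s_0/(4s_j)$. Put $\kappa_j=(s_{j+1}-s_j)/(s_{j+1}+s_j)$. On each of the two branches, round $j$ stops at $|\xi|=s_j$ with probability $s_0\kappa_j/(4s_j)$, and at $|\xi|=s_{j+1}$ with probability $s_0\kappa_j/(4s_{j+1})$. Adding the initial stops and the two endpoints gives
\[
\Et d=s_0,\qquad\Et|\xi|=s_0\Bigl(1+\sum_{j<n}\kappa_j\Bigr).
\]

\emph{The case $\delta<\frac12$.} Add one move: from $(s_n,-s_n)$, let $\xi$ go to $-s_n$ or to a large number $M$. This leaves $\Et d$ unchanged. As $M\to\infty$, the conditional mean of $|\xi|$ rises from $s_n$ to $3s_n$, which adds $s_0/2$ to $\Et|\xi|$. Take $s_0=2\delta$, let $s_n\to1$, and let the mesh tend to zero. Then $\sum\kappa_j\to\frac12\ln\frac1{2\delta}$. Hence $\frac12\Et d=\delta$ and $\frac12\Et|\xi|\to\psi(\delta)$.

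\emph{The case $\delta\ge\frac12$.} Work under $P$ and put $w=1-\delta$. Move $u$ to $w$ or $M$. If $u=w$, move $v$ to $1/w$ or $1/M$. If $v=1/M$, move $u$ to $1/M$ or $M$. As $M\to\infty$, the terminal points $(w,1/w)$ and $(1/M,1/M)$ have probabilities tending to $w$ and $1-w$. Thus $\E\min(1,uv)\to w$ and $\E\min(1,u)\to w^2=1-\psi(\delta)$. \qed

\subsection{The lower bound in Theorem~\ref{th:mm}}\label{app:mm}

Take three blocks $a=(a_1,a_2)$, $b=(b_0,b_1,b_2)$ and $c=(c_1,c_2)$. For $r\ge2$ put
\[
G=4(a_1b_2+a_2b_1)(a_1a_2+b_1b_2),\qquad g=\sum_{j=1}^{r-1}\binom rj c_1^jc_2^{r-j}.
\]
On the closed product of simplices, the two brackets in $G$ add up to $(a_1+b_1)(a_2+b_2)\le1$, so $G\le1$. Also $g=1-c_1^r-c_2^r\le\gamma:=1-2^{1-r}$, with equality at $c=(\frac12,\frac12)$. Hence $1-gG$ is strictly positive there.

We now use P\'olya's argument \cite{Polya}. Multiply each term of $1-gG$ by powers of the block sums, so that it has degree $N$ in every block. The result has integer coefficients and equals $1-gG$ on $\Theta$. Divide the coefficient of a monomial with exponent vector $e$ by the product of its three multinomial coefficients. The quotient is $(1-gG)(e/N)+O(1/N)$, uniformly in $e$, because it is obtained from $1-gG$ by replacing powers with ratios of falling factorials. So all coefficients are positive for large $N$. The monomials of this polynomial and those of $gG$, listed with multiplicity, form an MM.

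Let $p=(1+h)/2$, and give $P$ the parameters
\[
a=(p,1-p),\qquad b=\bigl(2\varepsilon,(1-2\varepsilon)p,(1-2\varepsilon)(1-p)\bigr),\qquad c=(\tfrac12,\tfrac12).
\]
Vary $a_1$ to $1-p$ and $b_0$ to $\varepsilon$. Give $Q$ the block $b=(\varepsilon,(1-\varepsilon)(1-p),(1-\varepsilon)p)$.

As $\varepsilon\to0$, each of $a_1b_2$, $a_2b_1$, $a_1a_2$ and $b_1b_2$ tends to $p(1-p)$ under both $P$ and $Q$. The atoms coming from $gG$ therefore have the same limiting probabilities under $P$ and $Q$, with total $\gamma(1-h^2)^2$. For large $r$ this exceeds $1-2h^2=1-\delta$. So $\TV(Q,P)\le\delta$ for small $\varepsilon$.

Let $E$ be the set of atoms coming from $4g\,a_2b_1(a_1a_2+b_1b_2)$. Then
\[
\Pt(E)-P(E)\to8\gamma p^2(1-p)(2p-1)=\gamma\,(h+h^2-h^3-h^4).
\]
Letting $r\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:power}}\label{app:power}

Two applications of $x^\alpha\le1-\alpha+\alpha x$ give
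\[
(uv)^\alpha\le(1-\alpha)u^\alpha+\alpha u^\alpha v\le(1-\alpha)u^\alpha+\alpha\bigl((1-\alpha)v+\alpha uv\bigr).
\]
By \eqref{eq:mom}, $1-\E(uv)^\alpha\ge(1-\alpha)(1-\E u^\alpha)$, which is the first inequality. Since \eqref{eq:mom} is symmetric in $u$ and $v$, the case $\alpha=\frac12$ also yields
\begin{equation}\label{eq:hell}
\max\bigl\{\E(\sqrt u-1)^2,\ \E(\sqrt v-1)^2\bigr\}\le2\,\E(\sqrt{uv}-1)^2 .
\end{equation}

For the second inequality, let $\lambda=(1+\Lambda)/(2+\Lambda)$ and $c=\lambda(1-1/u)<1$. We have $\phi_1(x)\ge cx+1-e^c$ for all $x>0$, and $e^c\le1/(1-c)$. By \eqref{eq:mom}, both $c\,uv$ and $u-1$ have mean zero. Hence
\[
\D(Q\|P)\ge\E\Bigl[\lambda(u-1)-\frac c{1-c}\Bigr]=\frac1{2+\Lambda}\,\E\,\frac{(u-1)^2}{1+u/(1+\Lambda)}.
\]
It remains to check that the last integrand is at least $\phi_1(u)$. For $u\le1$, the inequality $\ln u\le2(u-1)/(u+1)$ gives $\phi_1(u)\le(u-1)^2/(1+u)$. For $u=e^\ell$ with $0\le\ell\le\Lambda$, the claim follows from
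\[
(u-1)^2(1+\ell)-\phi_1(u)(1+\ell+u)=2u\bigl(e^\ell-1-\ell-\ell^2/2\bigr)\ge0 .
\]

For sharpness, move $v$ to $\varepsilon$ with probability $\pi$, and otherwise move it to $(1-\pi\varepsilon)/(1-\pi)$ and stop. If $v=\varepsilon$, move $u$ to $\varepsilon$ or to $M>1$. As $\varepsilon\to0$,
\[
\E\phi_1(u)\to\pi\ln M,\quad\E\phi_1(uv)\to-\ln(1-\pi),\quad1-\E u^\alpha\to\pi(1-M^{\alpha-1}),\quad\E(uv)^\alpha\to(1-\pi)^{1-\alpha}.
\]
As $\pi\to0$, the two ratios of divergences tend to $\ln M$ and $(1-M^{\alpha-1})/(1-\alpha)$. The BN of Theorem~\ref{th:zig}(ii) has two variables and two varied parameters, and its value of $\Lambda$ tends to $\ln M$. Take $M=e^{\Lambda_0}$ for the I-divergence and $M\to\infty$ for $\D_\alpha$. \qed

\subsection{Proof of Theorem~\ref{th:class}}\label{app:class}

Clearly (2) implies (1). The function $\phi$ is continuous, non-increasing on $(0,1]$ and non-decreasing on $[1,\infty)$. We write $\lesssim$ for inequality up to a constant depending only on $\phi$.

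\medskip\noindent\textbf{(1) implies (3).} By Theorem~\ref{th:zig}(ii), there is $C\ge1$ such that the terminal value of every zigzag martingale satisfies
\begin{equation}\label{eq:hyp}
\E\phi(u)\le C\,\E\phi(uv).
\end{equation}

\emph{Step 1: $\phi'(1)=0$.} Let $0<t\le\frac14$. Take the ladder of \ref{app:tv} with $s_j=2^{j-n}t$, so that $\kappa_j=\frac13$, and without the extra move. Here $u=1/(1+\xi)$ and $uv=(1+\eta)/(1+\xi)$. The density of $P$ with respect to $\Pt$ is $1+\xi\in[\frac34,\frac54]$.

In round $j$, the process stops at each of $\xi=\pm s_j$ with $\Pt$-probability $s_0/(12s_j)$. We have $uv=1$ except at the two endpoints, each of which has $\Pt$-probability $s_0/(4t)$. There $uv=((1+t)/(1-t))^{\pm1}$, and $(1+t)/(1-t)\le(1+t)^4$. Multiplying \eqref{eq:hyp} by $16t/s_0$ and letting $n\to\infty$ gives
\begin{equation}\label{eq:step1}
\sum_{l\ge1}2^l\Bigl[\phi\Bigl(\frac1{1-2^{-l}t}\Bigr)+\phi\Bigl(\frac1{1+2^{-l}t}\Bigr)\Bigr]\le5C\bigl[\phi((1+t)^4)+\phi((1+t)^{-4})\bigr].
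\end{equation}
The terms of the series tend to zero, so both one-sided derivatives of $\phi$ vanish at $1$.

\emph{Step 2: positivity, \eqref{cb} and \eqref{cc}.} Fix a positive $w\ne1$ and an integer $r\ge1$. Move $v$ to $w$ with probability $\varepsilon$, and otherwise move it to $(1-\varepsilon w)/(1-\varepsilon)$ and stop. Each later move multiplies a coordinate by $w$ or $1/w$, with probabilities $1/(1+w)$ and $w/(1+w)$. Perform $r$ rounds, each trying to multiply $u$ by $w$ and then $v$ by $1/w$, and stop at the first failure.

On this branch $uv\in\{1,w,w^2,w^3\}$. With probability $\varepsilon(w/(1+w)^2)^r$ all rounds succeed and $u=w^r$. Exchanging the coordinates within the rounds gives $u=w^{-r}$ instead. By Step 1 the other branch contributes $o(\varepsilon)$ to $\E\phi(uv)$. Dividing \eqref{eq:hyp} by $\varepsilon$ and letting $\varepsilon\to0$ gives
\[
\phi(w^{\pm r})\le C\bigl((1+w)^2/w\bigr)^r\phi(w^3).
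\]
If $\phi(w^3)=0$, then $\phi$ vanishes at all powers of $w$ and hence everywhere. So $\phi>0$ away from $1$. Taking $r=6$ and $w=x^{1/3}$ gives \eqref{cb}. Applying \eqref{cb} twice to the right side of \eqref{eq:step1}, and using $1/(1-s)\ge1+s$ on the left, gives \eqref{cc}.

\emph{Step 3: \eqref{ca}.} Move $v$ to $b$ with probability $1/(2+2b)$, and otherwise to the complementary value $b'$ and stop. In the first case move $u$ to $a$ with probability $1/(2+2a)$, and otherwise to the complementary value $a'$. Both $a'$ and $b'$ lie in $[\frac12,2]$. By \eqref{eq:hyp},
\begin{equation}\label{eq:step3}
\phi(a)\le C\phi(ab)+2C(1+a)\bigl[2(1+b)\phi(b')+\phi(a'b)\bigr].
\end{equation}
Take $b=1/(2C)$ and $a\ge2C$. Convexity gives $C\phi(ab)\le\phi(a)/2$, so \eqref{eq:step3} gives $\phi(a)\lesssim a$. Therefore $\phi(x)\lesssim x$ on $[\frac12,\infty)$, which proves \eqref{ca} for $a\ge1$ and all $b$. For $a<1$ and $b\le1$ we have $\phi(a)\le\phi(ab)$. For $a<1<b$, use \eqref{eq:step3} with $\phi(a'b)\lesssim b$.

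\medskip\noindent\textbf{(3) implies (2).} We use Burkholder's theorem \cite{B66}. If $(h_j)$ is predictable with $|h_j|\le1$, then the operator
\[
TF=\sum_jh_j\bigl(\E[F\mid\mathcal F_j]-\E[F\mid\mathcal F_{j-1}]\bigr)
\]
satisfies $\lambda P(|TF|>\lambda)\le c_1\E|F|$ and $\E|TF|^r\le c_r\E|F|^r$ for $1<r<\infty$. The constant $c_1$ is absolute and $c_r$ depends only on $r$.

Assume $K\ge2$ and define $r$ by $2^r=2K$. Take the martingale of Theorem~\ref{th:zig}(i), and put $f=uv-1$ and $D=\E\phi(uv)$. Let $\tau$ be the first $j$ with $\max(|u_j-1|,|v_j-1|)>\frac14$, and let $\tau=N$ if there is none. Put $g=\max(|u_\tau-1|,|v_\tau-1|)$. We have
\[
u_\tau-1=\sum_jh_j\,(u_jv_j-u_{j-1}v_{j-1}),
\]
where $h_j=1/v_{j-1}\le\frac43$ if $j\le\tau$ and step $j$ moves $u$, and $h_j=0$ otherwise. The same holds for $v_\tau-1$ with the coordinates exchanged. Apply the weak bound to $f1_{\{|f|>\lambda\}}$ and the $L^r$ bound to $f1_{\{|f|\le\lambda\}}$. This gives
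\begin{equation}\label{eq:tail}
P(g>\lambda)\lesssim\E\min\bigl(|f|/\lambda,\ |f|^r/\lambda^r\bigr)\qquad(\lambda>0).
\end{equation}

Write $\Omega(t)=\phi(1+t)$. For $0\le t\le\frac14$ we have $1+2t\le(1+t)^2$, $1-t\ge(1+t)^{-2}$ and $1+t\le(1-t)^{-2}$. So \eqref{cb} gives
\[
\Omega(2t)\le K\Omega(t),\qquad K^{-1}\Omega(t)\le\phi(1-t)\le K\Omega(t).
\]
Positivity and convexity give $|x|\lesssim\phi(1+x)$ for $|x|\ge\frac14$. With $\lambda_j=2^{-j}$, we claim that
\begin{equation}\label{eq:sum}
\sum_{j\ge2}\Omega(\lambda_j)\min\bigl(|x|/\lambda_j,\ |x|^r/\lambda_j^r\bigr)\lesssim\phi(1+x)\qquad(x>-1).
\end{equation}
For $|x|>\frac14$ the sum is at most $4K\Omega(\frac14)|x|$ by \eqref{cc}. For $0<|x|\le\frac14$, choose $i\ge2$ with $\lambda_i\le|x|<2\lambda_i$. The terms with $j\ge i$ total at most $2K\Omega(\lambda_i)$ by \eqref{cc}. The term $j=i-l$, $l\ge1$, is at most $K^l2^{r(1-l)}\Omega(\lambda_i)=2^{1-l}K\Omega(\lambda_i)$. Since $\Omega(\lambda_i)\le K\phi(1+x)$, the claim follows.

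Combining \eqref{eq:tail} and \eqref{eq:sum} yields
\begin{equation}\label{eq:key}
\sum_{j\ge2}\Omega(\lambda_j)P(g>\lambda_j)\lesssim D.
\end{equation}
Let $E=\{g>\frac14\}\in\mathcal F_\tau$. Outside $E$ we have $\tau=N$. If moreover $\lambda_j<g\le2\lambda_j$, then $\phi(u)\le K\Omega(g)\le K^2\Omega(\lambda_j)$. So \eqref{eq:key} gives $\E[\phi(u)1_{E^c}]\lesssim D$. Its first term also gives $P(E)\lesssim D$.

On $E$ only one coordinate has left $[\frac34,\frac54]$ at time $\tau$, so $u_\tau+v_\tau\le2+2u_\tau v_\tau$. Use \eqref{ca}, optional stopping for $u_j$, $v_j$ and $u_jv_j$, and the bound $x\lesssim1+\phi(x)$. They give
\[
\E[\phi(u)1_E]\lesssim D+\E[(1+u_\tau+v_\tau)1_E]\le D+\E[(3+2uv)1_E]\lesssim D+P(E)\lesssim D .
\]
Hence $\E\phi(u)\lesssim D$, which is (2).

\medskip\noindent\textbf{The quadratic case.} Suppose that $\phi(x)/(x-1)^2$ has a positive finite limit at $1$. Then $\phi$ is positive away from $1$ and comparable to $(x-1)^2$ on $[\frac14,4]$. So \eqref{cb} and \eqref{cc} hold, and (3) reduces to \eqref{ca}. By convexity, $(\sqrt x-1)^2\lesssim\phi(x)$ for all $x>0$.

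Assume \eqref{ca}. For $u\in[\frac12,2]$ we have $\phi(u)\lesssim(\sqrt u-1)^2$. For other $u$ we have $1+u\lesssim(\sqrt u-1)^2$, and always $v\le2+2(\sqrt v-1)^2$. Therefore
\[
\phi(u)\lesssim(\sqrt u-1)^2+(\sqrt v-1)^2+\phi(uv)\qquad\text{for all }u,v>0.
\]
Taking expectations and using \eqref{eq:hell} gives $\E\phi(u)\lesssim\E\phi(uv)$ in every MM. Conversely, uniform near-optimality on all MMs implies (1). \qed

\end{document}
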